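# The Optimal Error Exponent for Learning Homogeneous Ising Trees from Noisy Samples: A Sharp Factor of Five

Claude

*Autonomous unpublished manuscript*

## Abstract

A homogeneous Ising tree with no external field is observed through a binary symmetric channel, and its structure is to be learned. Tandon, Tan, and Zhu [arXiv:2005.04354] computed the error exponent of the maximum weight spanning tree rule for this problem and asserted that it is optimal. We show that maximum likelihood has a strictly larger exponent on every tree with at least four nodes, at every positive noise level. We then determine the limit of the optimal worst-case exponent as the number of nodes grows, for all edge correlations and noise levels. It is the least of three explicit Chernoff informations, each of which is the unique minimum for some parameters. It follows that no rule improves the spanning tree exponent by a factor of 5 in the worst case, and that 5 cannot be replaced by a smaller constant.

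## I. Introduction

The Chow-Liu algorithm [1] estimates a tree-structured graphical model by scoring each pair of nodes and returning a maximum weight spanning tree (MWST). Its error probability decays exponentially in the number of samples. Tan, Anandkumar, Tong, and Willsky [2] characterized the rate of this decay, the *error exponent*.

For homogeneous Ising trees without external field, Tandon, Tan, and Zhu [3] obtained both the exponent and the prefactor of an MWST rule in closed form. They also treated samples in which each bit is flipped with probability $q$, and their exponent $K^{(q)}$ improves on the guarantees in [4], [5]. They concluded that $K^{(q)}$ is optimal [3, Sec. V-A], and this conclusion is repeated in [6].

In this paper we determine how far $K^{(q)}$ can be improved. An improvement is possible because noise destroys the Markov property. Distant nodes help to estimate the hidden spin at a given node, and so they help to decide how its neighbors are connected. The optimal exponent therefore cannot be read off from three nodes. It is a minimum over all pairs of labeled trees of a divergence between two hidden Markov random fields.

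Our main result solves this minimization for large trees. Only three pairs matter, and each is a small rearrangement at the end of a long chain. The resulting formula shows that the optimal worst-case exponent $K_p^*$ on $p\ge4$ nodes satisfies
$$K^{(q)}<K_p^*<5K^{(q)},$$
and that both constants are best possible. The factor 5 is approached when the edges are strongly correlated and $q=(5-\sqrt5)/10\approx0.276$. Attaining the limiting exponent does not require knowledge of the edge correlation. We also show that the star, which is the hardest tree for the MWST rule, can be arbitrarily easier than the chain for maximum likelihood (ML).

Sec. II states the problem, and Sec. III shows that the MWST rule is suboptimal. Sec. IV gives the optimal exponent. Sec. V compares it with $K^{(q)}$ and with related work, and Sec. VI lists open questions. The proofs are in the appendices.

## II. Preliminaries and Problem Statement

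Logarithms are natural. The *Chernoff information* between two distributions on a finite set is
$$C(P,P'):=-\min_{0\le\lambda\le1}\log\sum_y P(y)^\lambda P'(y)^{1-\lambda}.$$
It does not increase when both distributions are passed through the same channel. For $|B|\le A$, we write
$$\psi(A,B):=A-\sqrt{A^2-B^2}.$$

### A. System Model

We use the model of [3], with alphabet $\{+1,-1\}$. Fix $\theta,q\in(0,1/2)$, and put
$$\rho:=1-2\theta,\qquad s:=1-2q.$$
Let $T$ be a tree on $\{1,\dots,p\}$. The spin $X_1$ is uniform. The products $X_iX_j$ over the edges of $T$ have mean $\rho$, and are independent of each other and of $X_1$. We observe $Y_i=X_iZ_i$, where the $Z_i$ are independent signs of mean $s$, independent of $X$. Let $P_T$ be the law of $Y$.

For a node set $I$ of even size, let $J(I)$ be the set of edges whose removal splits $I$ into two odd parts. Then
$$\mathbb E\prod_{i\in I}Y_i=s^{|I|}\rho^{|J(I)|},\tag{1}$$
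and all odd moments vanish. In particular, $\mathbb E[Y_iY_j]=s^2\rho^{d_T(i,j)}$, where $d_T$ is the distance in $T$.

### B. Problem Statement

An estimator $\widehat T$ receives $n$ independent samples from $P_T$. Unless stated otherwise, it may use $\theta$ and $q$. The optimal worst-case exponent is
$$K_p^*:=\lim_{n\to\infty}-\frac1n\log\,\inf_{\widehat T}\max_T\mathbb P_T(\widehat T\ne T).$$
The ML rule has error exponent $K(T):=\min_{T'\neq T}C(P_T,P_{T'})$ under $T$, and
$$K_p^*=\min_{T\ne T'}C(P_T,P_{T'}).\tag{2}$$
These are standard facts about testing finitely many hypotheses [7, Ch. 11], [8]. Our task is to evaluate (2).

## III. Maximum Likelihood versus the Spanning Tree Rule

The MWST rule of [3] weights each pair of nodes by its empirical frequency of agreement. By [3, Thm. 4], its exponent on every tree with $p\ge3$ nodes is
$$K^{(q)}=-\log(1-H_0),\qquad H_0:=\tfrac12\,\psi\big(1-s^2\rho,\ s^2\rho(1-\rho)\big).\tag{3}$$
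In the notation of [3], the two arguments of $\psi$ are $4(\beta_1+\beta_2)$ and $4(\beta_1-\beta_2)$. For $p=3$ this rule is ML [3, Prop. 5], so $K_3^*=K^{(q)}$. That is the only case of equality.

**Proposition 1.** *For all $\theta,q\in(0,1/2)$ and every tree $T$ with $p\ge4$ nodes, $K(T)>K^{(q)}$.*

*Proof:* See Appendix B.

The optimality argument in [3] combines the case $p=3$ with the fact that the dominant errors of the MWST rule occur on three-node subtrees. That fact does not constrain other rules. Prop. 1 contradicts only the optimality claim, and does not affect the analysis of the MWST rule in [3].

## IV. The Optimal Error Exponent

### A. Three Pairs of Trees

An *$m$-tail* at $g$ is a chain of $m$ nodes with $g$ at one end. We attach new nodes to it in three ways.

| Pair | Edges added in $T$ | Edges added in $T'$ |
|---|---|---|
| swap | $ga,\ ab$ | $gb,\ ab$ |
| slide | $ga,\ ab$ | $ga,\ gb$ |
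| hop | $ga,\ gb,\ ac$ | $ga,\ gb,\ bc$ |

Denote their Chernoff informations by $C_{\rm sw}(m)$, $C_{\rm sl}(m)$, and $C_{\rm hop}(m)$.

Let $R_m$ be the conditional mean of $X_g$ given the observations on the tail. Its law is symmetric. By Bayes' rule, it is generated from $R_0=0$ by
$$R_{m+1}=\frac{\rho R_m+sy}{1+s\rho R_my}\quad\text{with probability }\ \frac{1+s\rho R_my}{2},\qquad y=\pm1.\tag{4}$$
When the tail is extended at its far end, the conditional means form a bounded martingale. Let $R_\infty$ be its limit. The law of $R_\infty$ is the Blackwell measure [9] of the noisy chain.

Appendix A shows that $C_{\rm sw}(m)=-\log(1-H_{\rm sw})$ and $C_{\rm hop}(m)=-\log(1-H_{\rm hop})$, where, with $R=R_m$,
$$H_{\rm sw}=\tfrac12\,\mathbb E\,\psi\big(1-s^2\rho,\ s\rho(1-\rho)R\big),\tag{5}$$
$$H_{\rm hop}=\tfrac12\,\mathbb E\,\psi\big(1-s^2\rho^2+s\rho^2(1-s^2)R,\ s^2\rho(1-\rho^2)\big).\tag{6}$$
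It also shows that
$$C_{\rm sl}(m)=-\min_{0\le\lambda\le1}\log\mathbb E\sum_{y,z=\pm1}\tfrac14\big(1+s\rho R(y+\rho z)+s^2\rho yz\big)^\lambda\big(1+s\rho R(y+z)+s^2\rho^2yz\big)^{1-\lambda}.\tag{7}$$

All three quantities are nondecreasing in $m$ by data processing. The integrands are continuous in $(R,\lambda)$, so the limits as $m\to\infty$ are given by (5)–(7) with $R=R_\infty$. Define
$$\Gamma(m):=\min\{C_{\rm sw}(m),C_{\rm sl}(m),C_{\rm hop}(m)\},\qquad K_\infty:=\Gamma(\infty).$$

### B. Main Result

**Theorem 1.** *For all $\theta,q\in(0,1/2)$,*
$$\sup_{p\ge4}K_p^*=\lim_{p\to\infty}K_p^*=K_\infty.$$

*Proof:* See Appendices C and D.

The three pairs give $K_p^*\le K_\infty$ at once. The work lies in showing that no other pair of large trees is harder. We first prove that any two distinct trees sharing an $m$-tail have Chernoff information at least $\Gamma(m)$. We then show that two large trees that are hard to distinguish contain either such a pair of subtrees, or a node of high degree whose neighbors can take the place of the tail.

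### C. Unknown Edge Correlation

**Proposition 2.** *Suppose that $q$ is known, and maximize the likelihood jointly over the tree and $\theta'\in[0,1/2]$. For every true $\theta\in(0,1/2)$, the worst-case error exponent of this rule (defined with a limit inferior) tends to $K_\infty$ as $p\to\infty$.*

*Proof:* See Appendix E.

## V. Comparison of Exponents

### A. The Factor of Five

The three Chernoff informations simplify in two regimes.

**Proposition 3.** *The following limits hold.*

| Regime | $C_{\rm sw}(\infty)/K^{(q)}$ | $C_{\rm sl}(\infty)/K^{(q)}$ | $C_{\rm hop}(\infty)/K^{(q)}$ |
|---|---|---|---|
| $\theta\to0$, $q$ fixed | $\dfrac1{s^2}$ | $\dfrac1{2s^2}+\dfrac2{1-s^2}$ | $\dfrac4{1-s^2}$ |
| $q\to1/2$, $\theta$ fixed | $\dfrac1{1-\rho^2}$ | $\dfrac{2-\rho^2}{2(1-\rho^2)}$ | $(1+\rho)^2$ |

*Proof:* See Appendix F.

Thus none of the three pairs can be omitted from Thm. 1. For small $\theta$, the swap is the unique minimizer if $s^2>1/5$, and the hop is if $s^2<1/5$. For $\rho=1/2$ and $q$ near $1/2$, the slide is.

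**Theorem 2.** *For all $p\ge4$ and $\theta,q\in(0,1/2)$,*
$$K^{(q)}<K_p^*\le K_\infty<5K^{(q)}.$$
*Moreover,*
$$\lim_{\theta\to0}\lim_{p\to\infty}\frac{K_p^*}{K^{(q)}}=\frac1{\max\{(1-2q)^2,\ q(1-q)\}},\tag{8}$$
*which equals $5$ at $q=(5-\sqrt5)/10$. Over all $p\ge4$, $\theta$, and $q$, the ratio $K_p^*/K^{(q)}$ has infimum $1$ and supremum $5$.*

*Proof:* See Appendix G.

The constant comes from the identity $(1-2q)^2+4q(1-q)=1$. As the target error probability vanishes, the MWST rule needs fewer than five times the minimax number of samples, and the ratio can be arbitrarily close to five.

### B. Star and Markov Chain

For the MWST rule, the star has the asymptotically largest error probability and the chain has the smallest [3]. A similar ordering for Gaussian trees appears in [10]. For ML with noisy samples, the ordering can reverse, and the gain on an individual tree is unbounded.

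**Proposition 4.** *For fixed $p\ge4$ and $\theta$,*
$$\lim_{q\to1/2}\frac{K(\mathrm{star})}{K^{(q)}}\ge\frac{1+(p-2)\rho^2}{2},\qquad\lim_{q\to1/2}\frac{K(\mathrm{chain})}{K^{(q)}}\le\frac{2-\rho^2}{2(1-\rho^2)}.$$

*Proof:* See Appendix F.

### C. Comparison with Related Work

Nikolakakis, Kalogerias, and Sarwate [5], [11] proved upper and lower bounds on the sample complexity for broader classes of hidden trees. Their bounds hold for finite $n$, but do not determine the exponent. Zhang, Tandon, and Tan [12] improved the noiseless exponent of [3] by sampling actively. Our sampling model is that of [3].

The closest work on (2) is by Li, Wei, Wang, and Yuan [13], who studied the Chernoff information between noiseless Gaussian trees. The slide and the hop are instances of their grafting operation, and the swap is an instance of their node exchange. They showed that attaching a common leaf leaves the Chernoff information unchanged. The failure of this property under noise is the source of our gain. The swap is also the ambiguity that arises under unknown, unequal noise levels [14].

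## VI. Reflections

We have identified the optimal worst-case exponent for large homogeneous Ising trees observed in noise, and the largest factor by which it exceeds the MWST exponent. Throughout, $n$ tends to infinity before $p$ does.

Several questions remain. We have not determined $K_p^*$ exactly at each finite $p$, or the accompanying prefactor. The rules that attain $K_\infty$ use the value of $q$ and search over all trees. Our converse applies equally when $q$ is unknown or computation is limited, but whether it is tight in those settings is left open.

## Appendix A: Basic Formulas and Bounds

We use the abbreviations
$$\eta:=1-\rho,\quad u:=s^2\rho,\quad\tau:=\rho-u,\quad\xi:=\tau\rho,\quad\omega:=\frac{\eta}{1-u},\quad\gamma:=s\rho\omega,\quad\Omega:=\frac{s^2\rho^2\eta^2}{4}.$$
Note that $u+\tau+\eta=1$, $\xi=\rho^2(1-s^2)$, $0<\omega<1$, and $\gamma^2=u\rho\omega^2$. For a given $m$, write $R=R_m$ and $x:=\mathbb ER^2$.

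The function $\psi$ is homogeneous and convex, hence subadditive. It decreases in $A$ and increases in $|B|$. Also,
$$\psi(A,B)=N(B/A)\frac{B^2}{2A},\qquad N(t):=\frac{2}{1+\sqrt{1-t^2}}\in[1,\,1+t^2],$$
and $N$ increases in $|t|$. In particular,
$$H_0=\frac{\Omega s^2N(s\gamma)}{1-u}.\tag{9}$$

For distributions $P,P'$, put $M=(P+P')/2$ and $D=(P-P')/2$. Then
$$H(P,P'):=1-\sum_y\sqrt{P(y)P'(y)}=\sum_y\psi(M(y),D(y)),$$
and taking $\lambda=1/2$ gives $C\ge-\log(1-H)$. For a statistic $F$, let $\Delta_F:=\mathbb E_PF-\mathbb E_{P'}F$ and $\|F\|^2:=\mathbb E_MF^2$.

**Lemma 1.** *(i) If $F_1,\dots,F_j$ are nonzero and orthogonal in $L^2(M)$, then $H\ge\sum_i\Delta_{F_i}^2/(8\|F_i\|^2)$.*

*(ii) If $F$ takes values in $\{-1,0,1\}$, then $H\ge\psi(\|F\|^2,\Delta_F/2)$.*

*Proof:* We have $H\ge\frac12\|D/M\|^2$, and the inner product of $D/M$ with $F$ is $\Delta_F/2$. Bessel's inequality gives (i). For (ii), apply subadditivity to $\sum_{y:F(y)\ne0}\psi(M(y),F(y)D(y))$. ∎

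Lemma 1 also applies to the marginals on any set of nodes that determines the statistics used.

*Derivation of (5)–(7).* Condition on the observations on the tail. For the tree with added edges $ga,ab$, the law of $(Y_a,Y_b)$ is
$$\tfrac14\big(1+s\rho R(y_a+\rho y_b)+u\,y_ay_b\big).$$
For the added edges $ga,gb$, it is $\frac14(1+s\rho R(y_a+y_b)+u\rho\,y_ay_b)$. This gives (7).

In the swap and the hop, exchanging the labels $a,b$ exchanges the trees. Hence $\lambda=1/2$ is optimal, and only outcomes with $y_a=-y_b$ contribute to $H$. For the swap, these have probabilities $\frac14(1-u\pm s\rho\eta Ry_a)$ under the two trees, which gives (5). For the hop, they have probabilities
$$\tfrac18\big(1-u\rho+s\rho^2(1-s^2)Ry_c\pm u(1-\rho^2)y_ay_c\big).$$
Since $R$ is symmetric, this gives (6).

**Lemma 2.** *Let $\delta:=u(1-\rho^2)/\big(1-\rho^2+\rho^2(1-s)(1-s^2)\big)$, so that $\delta\le u$. For $1\le m\le\infty$,*
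$$x\le\frac{s^2}{1-\xi},\qquad H_{\rm sw}\le\frac{\Omega xN(\gamma)}{1-u}\le\frac{\Omega x\rho}{\tau},\qquad H_{\rm hop}\le\frac{\Omega s^2(1+\rho)^2N(\delta)}{(1-u\rho)^2}.$$

*Proof:* From (4),
$$\mathbb ER_{m+1}^2=s^2+\mathbb E\,\frac{(1-s^2)^2\rho^2R_m^2}{1-s^2\rho^2R_m^2}\le s^2+\xi\,\mathbb ER_m^2.\tag{10}$$
The bound on $x$ follows by induction. The first bound on $H_{\rm sw}$ follows from (5) and $|R|\le1$. The second holds because
$$\rho(1-u)=\tau+u\eta\ge\tau(1+u\omega)\ge\tau N(\gamma).$$

For the hop, put $A=1-u\rho$, $B=u(1-\rho^2)$, and $E=s\rho^2(1-s^2)$. Then $\delta=B/(A-E)$. Averaging (6) over $\pm R$ gives $H_{\rm hop}\le N(\delta)B^2A/(4(A^2-E^2))$. Finally, $E\le s\rho A$, so $A^2-E^2\ge A^3$. ∎

## Appendix B: Proof of Proposition 1

We use the standard exchange argument for two trees (cf. [4]). Let $e$ be an edge of $T$ that is not in $T'$. The $T'$-path joining the ends of $e$ contains an edge $f$ that connects the two components of $T-e$. Then $f\notin T$, and $e$ lies on the $T$-path joining the ends of $f$. Call $(e,f)$ an *exchange*. It is *tight* if both of these paths have length 2.

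**Lemma 3.** *If $(e,f)$ is not tight, then the marginals on the ends of $e$ and $f$ satisfy $H>H_0$. If in addition $\tau\le1/2$, they satisfy $H\ge H_{\rm sw}$ for every $m$.*

*Proof:* Let the $T$-path and the $T'$-path have lengths $j+1$ and $j'+1$, and put $\bar t=(\rho^j+\rho^{j'})/2$. Let $F=(y_e-y_f)/2$, where $y_e$ is the product of the observations at the ends of $e$. Put $\kappa=s^2$ if $e$ and $f$ share a node, and $\kappa=s^4$ otherwise. By (1), $\Delta_F=u(1-\bar t)$ and $\|F\|^2=(1-\kappa\bar t)/2$. Lemma 1(ii) gives
$$H\ge\tfrac12\psi\big(1-\kappa\bar t,\ u(1-\bar t)\big)=\frac{1-\bar t}{2}\,\psi\Big(\frac{1-\kappa\bar t}{1-\bar t},\,u\Big).\tag{11}$$
The right side decreases in $\bar t$.

If $e$ and $f$ share a node, then $\bar t\le(\rho+\rho^2)/2$ because the exchange is not tight. Otherwise $j,j'\ge2$, so $\bar t\le\rho^2$. Thus $H\ge\frac12\psi(\alpha(1-u),\beta u\eta)$, where, respectively,
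$$(\alpha,\beta)=(1+u\omega/2,\ 1+\rho/2)\qquad\text{or}\qquad(\alpha,\beta)=(1+u,\ 1+\rho).$$
In both cases $\beta\ge\alpha>1$, so $H\ge(\beta^2/\alpha)H_0>H_0$.

Now let $\tau\le1/2$. Since $\sqrt{1-\gamma^2}\ge1-u$ and $\tau/(1-u)=1-\omega$,
$$\frac{N(\gamma)}{N(s\gamma)}-1\le\frac{(1-s^2)\gamma^2}{2(1-u)}=\frac{u\omega^2(1-\omega)}2\le\frac{u\omega}8.$$
By (9) and Lemma 2, it suffices to prove
$$(1-\tau\rho)\beta^2\ge\alpha(1+u\omega/8).\tag{12}$$

In the first case, the left side equals $1+\rho[1+\rho/4-\tau(1+\rho/2)^2]$. For fixed $\tau$, the bracket is concave in $\rho$. It is at least $1-7\tau/4$ at $\rho=0$ and $\rho=1$, and hence on $[0,1]$. Also $u\eta\le(1-\tau)^2/4$, so
$$\frac{u\omega}{\rho}=\frac{u\eta}{\tau+u\eta}\le\Big(\frac{1-\tau}{1+\tau}\Big)^2\le1-\frac{16\tau}9\le1-\frac{7\tau}4,$$
where the second inequality uses convexity on $[0,1/2]$. The left side of (12) is therefore at least $1+u\omega\ge(1+u\omega/2)(1+u\omega/8)$.

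In the second case, it suffices that $(1-\tau\rho)(1+\rho)^2\ge(1+\rho-\tau)(1+\rho/8)$. Both sides are affine in $\tau$. The inequality is clear at $\tau=0$. At $\tau=1/2$, the left side is at least $1+\rho$ and the right side is at most $1+\rho$. ∎

To prove Prop. 1, let $T\neq T'$. We show that $H(P_T,P_{T'})>H_0$. By Lemma 3, we may assume that there is a tight exchange. Then $T$ contains a chain $z,a,b$ and $T'$ contains the chain $z,b,a$. The marginals on this triple have $H=H_0$, by (5) with $m=1$. By the equality condition in the Cauchy-Schwarz inequality, it remains to show that the conditional laws of the other observations differ.

Take a fourth node $c$. In either tree, $\mathbb E[Y_c\mid Y_z,Y_a,Y_b]$ is a positive constant times the posterior mean of the spin in the triple nearest to $c$. Let $h=\operatorname{artanh}s$ and $\varphi(t)=\operatorname{artanh}(\rho\tanh t)$. The map $\varphi$ is an odd, strictly increasing, strict contraction. Under $T$, the posterior means of $X_z$ and $X_a$ are
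$$\tanh\big(hy_z+\varphi(hy_a+\varphi(hy_b))\big)\qquad\text{and}\qquad\tanh\big(hy_a+\varphi(hy_z)+\varphi(hy_b)\big),$$
and that of $X_b$ follows by symmetry.

Evaluate each posterior mean at the three patterns with a single $-1$, and rank the positions of the $-1$ by the resulting value. The rankings under $T$ are
$$z<a<b,\qquad a<z=b,\qquad b<a<z.$$
The rankings under $T'$ are obtained by exchanging $a$ and $b$. All six are different, so the two conditional means of $Y_c$ cannot coincide. ∎

## Appendix C: Trees with a Common Tail

When $\tau>1/2$, we have $\rho>1/2$, $\xi>1/4$, and $\omega<1/2$. When $\xi\ge3/4$, we have $u\le s^2\le1/4$, and so $N(\delta)\le17/16$.

**Lemma 4.** *Suppose that an edge $e$ of one tree joins nodes at distance at least $5$ in the other. Then the marginals on some set of at most four nodes satisfy $H\ge\min\{H_{\rm sw},H_{\rm hop}\}$ for every $m$.*

*Proof:* If $\tau\le1/2$, apply Lemma 3. Otherwise, Lemma 1(i) with $F=y_e$ gives
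$$H\ge\tfrac18u^2(1-\rho^4)^2=\tfrac12\Omega s^2(1+\rho)^2(1+\rho^2)^2.$$
If $\xi\ge3/4$, then Lemma 2 and $(1+\rho^2)(1-u\rho)\ge2\xi$ give
$$\frac H{H_{\rm hop}}\ge\frac{2\xi^2}{N(\delta)}\ge\frac{18}{17}.$$
If $1/4<\xi<3/4$, then Lemma 2 gives $H_{\rm sw}\le\Omega s^2\rho^2/(\xi(1-\xi))$. Since $\rho^{-1}+\rho+\rho^2\ge\rho^{-1}+3\rho/2\ge\sqrt6$, we obtain
$$\frac H{H_{\rm sw}}\ge\frac{\xi(1-\xi)}2\big(\rho^{-1}+1+\rho+\rho^2\big)^2\ge\frac3{32}(1+\sqrt6)^2>1.\qquad∎$$

**Lemma 5.** *Let $T\ne T'$ be trees on the same nodes. Suppose that both contain the chain $o_1,\dots,o_m$, and that $o_1,\dots,o_{m-1}$ have no neighbors outside this chain in either tree. Then the marginals on some set of at most $m+4$ nodes have Chernoff information at least $\Gamma(m)$.*

*Proof:* Root both trees at $o_1$. Let $k\ge m-1$ be the largest integer such that the two trees, truncated at depth $k$, are identical. Call an edge *critical* if it belongs to exactly one of the trees and has an end of depth $k$. A critical edge exists by the maximality of $k$.

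Let $av$ be critical, with $a$ of depth $k$. By symmetry, suppose that it belongs to $T$. In $T'$, the node $v$ has depth $k+\ell$ for some $\ell\ge1$, and has an ancestor $a'$ of depth $k$. Let $g$ be the last common ancestor of $a$ and $a'$, and let its depth be $k-i$. We call $(i,\ell)$ the *type* of the edge. Then $d_{T'}(a,v)=2i+\ell\ge2$.

The depth of $g$ is at least $m-1$. Thus $g$ and its $m-1$ nearest ancestors form an $m$-tail in both trees. Let $R$ be computed from this tail. For a descendant $w$ of $g$ at distance $d$,
$$\mathbb E[RY_w]=xs\rho^d.\tag{13}$$
The marginal on a subtree is the model of that subtree. We are therefore done if we find a swap, slide, or hop on this tail. We are also done if we show that $H\ge\min\{H_{\rm sw},H_{\rm hop}\}$ on at most $m+4$ nodes.

Suppose first that $\tau\le1/2$. By Lemma 3, we may assume that an exchange $(av,f)$ is tight. Then the type is $(0,2)$, and in $T'$ the node $v$ is a child of a child $b$ of $a$. If $f=ab$, then $T$ contains the chain $a,v,b$, and we have a swap. If $f=bv$, then $T$ contains $ab$, and we have a slide.

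Suppose now that $\tau>1/2$. By Lemma 4, we may assume that every critical edge has $2i+\ell\le4$. Four cases remain.

*Case 1: some critical edge has type $(1,1)$.* The tail and the nodes $a,a',v$ form a hop.

*Case 2: some critical edge has type $(0,\ell)$ with $\ell\ge3$.* Take $F=Ry_v$. Then $\|F\|^2=x$, and $\Delta_F\ge xs\rho(1-\rho^2)$ by (13). Lemmas 1 and 2 give
$$H\ge\tfrac12\Omega x(1+\rho)^2\ge2\Omega x\rho\ge\Omega x\rho/\tau\ge H_{\rm sw}.$$

*Case 3: some critical edge has type $(1,2)$.* Take $F_1=Ry_v$ and $F_2=y_v(y_a-y_{a'})$. They are orthogonal by (13), and
$$\Delta_{F_1}=xs\rho^2\eta,\quad\|F_1\|^2=x,\qquad\Delta_{F_2}=u\eta(1+\rho)^2,\quad\|F_2\|^2=2(1-u\rho).$$
Hence
$$H\ge\frac{\Omega x\rho^2}2+G\ge\frac\xi2H_{\rm sw}+G,\qquad G:=\frac{\Omega s^2(1+\rho)^4}{4(1-u\rho)}.$$

If $\xi\ge3/4$, then Lemma 2 gives
$$\frac G{H_{\rm hop}}\ge\frac{(1+\rho)^2(1-u\rho)}{4N(\delta)}\ge\frac{16\xi}{17}.$$
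This suffices, because $\frac34(\frac12+\frac{16}{17})>1$.

If $1/4<\xi<3/4$, then Lemma 2 and $1-u\rho=(1-u)(1+u\omega)$ give
$$\frac G{H_{\rm sw}}\ge\frac{(1-\xi)(1+\rho)^4}{4(1+u\omega)N(\gamma)}\ge\frac{(1-\xi)(1+\sqrt\xi)^4}4.$$
The last step uses two bounds. First, $(1+u\omega)N(\gamma)\le(1+u/2)(1+u/4)\le(1+u/4)^4$. Second, $\sqrt\xi\le(\tau+\rho)/2=\rho-u/2$, so $1+\rho\ge(1+\sqrt\xi)(1+u/4)$.

We need $G/H_{\rm sw}\ge1-\xi/2$, which now follows from
$$(1+\sqrt\xi)^4\ge2+\frac2{1-\xi}\qquad\text{for }\tfrac14\le\xi\le\tfrac34.$$
The logarithm of the left side is concave and that of the right side is convex, so it is enough to check the endpoints. There, $81/16>14/3$ and $(1+\sqrt3/2)^4>10$.

*Case 4: every critical edge has type $(0,2)$.* Let $b$ be the $T'$-parent of $v$. If $ab\in T$, we have a slide. Otherwise $ab$ is critical. Repeating this argument, we either find a slide or obtain critical edges $aw\in T$, $ab'\in T'$, and $aw'\in T$. Here $w$ is the $T$-parent of $b$, the node $b'$ is the $T'$-parent of $w$, and $w'$ is the $T$-parent of $b'$.

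If $w=v$, $b'=b$, or $w'=w$, we have a swap. Otherwise $v,w,b,b'$ are distinct. Take
$$F=RU,\qquad U=y_v+y_w-y_b-y_{b'}.$$
By (13), $\Delta_F=4xs\rho\eta$.

In each tree, the two pairs of nodes with equal signs in $U$ are at distances 2 and 4. Among the pairs with opposite signs, one is at distance 1 and another at distance 3. Therefore
$$\mathbb EU^2\le4+2s^2(\rho^2+\rho^4-\rho-\rho^3)\le4.$$
The variable $U^2$ depends only on the noise and the edge products below $a$, so it is independent of $R$. Thus $\|F\|^2\le4x$, and $H\ge2\Omega x\ge H_{\rm sw}$. ∎

## Appendix D: Proof of Theorem 1

We begin with a concentration bound. Suppose that the nodes of an even set $I$ are pairwise at distance at least $d$. The forest $J(I)$ has odd degree exactly at the nodes of $I$. It therefore splits into $|I|/2$ edge-disjoint paths with ends in $I$, and (1) gives
$$0\le\mathbb E\prod_{i\in I}Y_i\le(s\rho^{d/2})^{|I|}.\tag{14}$$
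This holds trivially for odd sets as well.

Next, let $W_1,\dots,W_k$ be signs with $0\le\mathbb E\prod_{i\in I}W_i\le\mu^{|I|}$ for all $I$, where $\mu\in[0,1]$. We compare their moment generating function with that of independent signs, in the spirit of [15]. For $\lambda\ge0$, expanding the product and applying Hoeffding's lemma gives
$$\mathbb Ee^{\pm\lambda\sum_iW_i}\le(\cosh\lambda+\mu\sinh\lambda)^k\le e^{k(\lambda\mu+\lambda^2/2)}.$$
Consequently,
$$\mathbb P\Big(\Big|\frac1k\sum_iW_i\Big|\ge\mu+t\Big)\le2e^{-kt^2/2}.\tag{15}$$
Finally, if a test between $P$ and $P'$ has both error probabilities at most $\alpha$, then $\sum\sqrt{PP'}\le2\sqrt\alpha$. So $C(P,P')$ tends to infinity as $\alpha\to0$.

**Lemma 6.** *For each $\varepsilon>0$ there is an $L=L(\varepsilon,\theta,q)$ with the following property. If $T\ne T'$ have $p\ge L$ nodes, then their marginals on some set of at most $L$ nodes have Chernoff information at least $K_\infty-\varepsilon$.*

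*Proof:* Fix $m\ge4$ with $\Gamma(m)\ge K_\infty-\varepsilon/2$. Let $k\ge3$ be an odd integer, sufficiently large in terms of $m,\varepsilon,\theta,q$. Every set of nodes used below has size bounded in terms of $m$ and $k$.

*Step 1: many differing edges.* Suppose that one tree, say $T$, has $5k$ disjoint edges that are absent from $T'$. Join two of these edges if an end of one is adjacent in $T'$ to an end of the other. This auxiliary graph has $5k$ vertices and fewer than $10k$ edges. By Turán's theorem, it has an independent set of size $k$.

The $2k$ ends of the selected edges are pairwise at $T'$-distance at least 2. Let $W_i$ be the product of the observations on the $i$th selected edge. Under $T$, the $W_i$ are independent with mean $s^2\rho$. Under $T'$, (15) holds with $\mu=s^2\rho^2$, by (14). For large $k$, the Chernoff information on these nodes exceeds $K_\infty$.

*Step 2: a node of high degree.* Suppose that a node $h$ has degree in $T$ at least the Ramsey number $r(3,k,k)$. Color pairs of its neighbors according to whether their $T'$-distance is 1, 2, or at least 3. The first color contains no triangle. So there is a set $S$ of $k$ neighbors whose pairs all have the second color or all have the third.

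Under $T$, given $X_h$, the observations on $S$ are independent with mean $s\rho X_h$. For the third color, (15) holds for these observations under $T'$ with $\mu=s\rho^{3/2}$. We then conclude as in Step 1.

For the second color, the nodes of $S$ have a common neighbor $h'$ in $T'$. Define $X^*$ to be $X_h$ under $T$ and $X_{h'}$ under $T'$. The majority of the observations on $S$ equals $X^*$ with probability tending to 1 as $k\to\infty$.

For any set $B$ of at most $m+4$ nodes, all outcomes of $(X^*,Y_B)$ have probability at least $q^{m+4}/2$. By uniform continuity, replacing $X^*$ with the majority changes the Chernoff information by at most $\varepsilon/2$ when $k$ is large. It therefore suffices to find such a $B$ for which $(X^*,Y_B)$ has Chernoff information at least $\Gamma(m)$.

If $h=h'$, attach a chain of $m-1$ new nodes to $h$ in both trees, and apply Lemma 5. Let $B$ consist of the old nodes in the resulting set. The new observations can be simulated from $X^*$, so data processing gives the claim.

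If $h\ne h'$, take $B=\{h,h'\}$ and $F=X^*(y_h-y_{h'})/2$. Let $\bar t\le\rho$ be the average of $\rho^{d_T(h,h')}$ and $\rho^{d_{T'}(h,h')}$. Lemma 1(ii) and the monotonicity argument of (11) give
$$H\ge\tfrac12\psi\big(1-s^2\bar t,\ s(1-\bar t)\big)\ge\tfrac12\psi(1-u,\,s\eta)\ge H_{\rm sw}.$$

*Step 3: a long chain.* Suppose that neither step applies. Then $T$ has bounded degree, so for large $p$ it contains a chain $z_1,z_2,\dots$ with at least $90k(m+1)$ nodes. Give each node the index of its nearest chain node in $T$. By Lemma 4, we may assume that every edge of either tree joins nodes whose indices differ by at most 4.

Call an index *bad* if a node of that index is an end of an edge belonging to exactly one tree. If there were $90k$ bad indices, we could select $10k$ that are pairwise at least 9 apart. The corresponding edges would be disjoint, and $5k$ of them would lie in the same tree. Step 1 would then apply.

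Hence there are $m$ consecutive indices $i+1,\dots,i+m$ that are not bad. Some index is bad, because $T\ne T'$. Reversing the chain if necessary, we may assume that it is at most $i$.

Let $V_0$ be the set of nodes of index at most $i$. Since $m\ge4$, the only edge leaving $V_0$ in either tree is $z_iz_{i+1}$. Both trees therefore induce trees on $V_0$, and these differ because of the bad index. Both also contain the chain $z_i,\dots,z_{i+m}$. Lemma 5 applies to the subtrees induced on $V_0\cup\{z_{i+1},\dots,z_{i+m}\}$. ∎

By (2) and Lemma 6, $\liminf_{p\to\infty}K_p^*\ge K_\infty$. On the other hand, for every $p\ge4$,
$$K_p^*\le\min\{C_{\rm sw}(p-2),\,C_{\rm sl}(p-2),\,C_{\rm hop}(p-3)\}\le K_\infty.$$
This proves Thm. 1. ∎

## Appendix E: Proof of Proposition 2

Write $P_{T,\rho}$ to display the correlation, and let $P=P_{T,\rho}$ be the true law. Suppose that the rule errs on samples with empirical distribution $Q$. Then $D(Q\|P')\le D(Q\|P)$ for some $P'=P_{T',\rho'}$ with $T'\neq T$, where $D(\cdot\|\cdot)$ is relative entropy. Jensen's inequality gives
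$$C(P,P')\le\max\{D(Q\|P),D(Q\|P')\}=D(Q\|P).$$
By the method of types [7, Ch. 11], the error exponent is at least $\inf_{T'\ne T,\,\rho'\in[0,1]}C(P_{T,\rho},P_{T',\rho'})$.

Fix $\varepsilon>0$, and take $L$ from Lemma 6. Since $\rho<1$, we have $\sup_j|\rho^j-(\rho')^j|\to0$ as $\rho'\to\rho$. By (1), marginals on at most $L$ nodes are then continuous at $\rho'=\rho$, uniformly over trees. Their probabilities are at least $q^L$. So there is an $\varepsilon'>0$, independent of $p\ge L$, such that $C\ge K_\infty-2\varepsilon$ whenever $|\rho'-\rho|\le\varepsilon'$.

Otherwise, label the two models $(T_1,\rho_1)$ and $(T_2,\rho_2)$, with $\rho_1>\rho_2+\varepsilon'$. For any $k$ and all large $p$, the tree $T_1$ has $k$ disjoint edges or a node of degree at least $2k$.

- In the first case, the observed products on these edges are independent with mean $s^2\rho_1$ under the first model. Under the second, they satisfy (15) with $\mu=s^2\rho_2$.
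- In the second case, choose $k$ neighbors of that node in the same class of the bipartition of $T_2$. The average of their observations concentrates at $\pm s\rho_1$ under the first model. Under the second, they satisfy (15) with $\mu=s\rho_2$.

For large $k$, both cases give $C\ge K_\infty$. The matching upper bound follows from Thm. 1. ∎

## Appendix F: Proofs of Propositions 3 and 4

If $P'/P\to1$ uniformly, a second-order expansion gives
$$C(P,P')=\big(\tfrac18+o(1)\big)\,\mathbb E_P\big[(P'/P-1)^2\big].\tag{16}$$
For the slide, the two conditional probabilities in (7) differ by $s\rho\eta\,z(sy-R)/4$.

*The limit $\theta\to0$.* We have $\mathbb ER_\infty^2\ge\mathbb ER_m^2$, and the latter is continuous in $\rho$. At $\rho=1$, the tail consists of $m$ conditionally independent observations of $X_g$, so $\mathbb ER_m^2\to1$ as $m\to\infty$. Hence $|R_\infty|\to1$ in probability as $\rho\to1$.

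From (3), (5), and (6),
$$K^{(q)}\sim\frac{s^4\eta^2}{4(1-s^2)},\qquad C_{\rm sw}(\infty)\sim\frac{s^2\eta^2}{4(1-s^2)},\qquad C_{\rm hop}(\infty)\sim\frac{s^4\eta^2}{(1-s^2)^2}.$$
From (16),
$$C_{\rm sl}(\infty)\sim\frac{s^2\eta^2}{32}\sum_{y,z=\pm1}\frac{(1-sy)^2}{(1+sy)(1+sz)}=\frac{s^2\eta^2(1+3s^2)}{8(1-s^2)^2}.$$

*The limit $q\to1/2$.* By (4), $|R_{m+1}|\le\rho|R_m|+s$, so $|R_\infty|\le s/\eta$. The equality in (10) then gives $x\sim s^2/(1-\rho^2)$ for $m=\infty$. Also,
$$K^{(q)}\sim\Omega s^2,\quad C_{\rm sw}(\infty)\sim\Omega x,\quad C_{\rm sl}(\infty)\sim\tfrac12\Omega(x+s^2),\quad C_{\rm hop}(\infty)\sim\Omega s^2(1+\rho)^2.$$
This proves Prop. 3.

For Prop. 4, fix $p$ and let $q\to1/2$. By (1) and (16),
$$\frac{C(P_T,P_{T'})}{K^{(q)}}\to\frac1{2\rho^2\eta^2}\sum_{i<j}\big(\rho^{d_T(i,j)}-\rho^{d_{T'}(i,j)}\big)^2.$$
Let $T$ be a star with center $h$, and let $T'\neq T$. Some node $v$ has $d_{T'}(h,v)=2$, and this pair contributes $\rho^2\eta^2$ to the sum. For each of the other $p-2$ nodes $w$, the distances $d_{T'}(h,w)$ and $d_{T'}(v,w)$ have the same parity. One of them must therefore differ from its value in $T$, which contributes at least $\rho^4\eta^2$. This gives the bound for the star.

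The chain is one tree of a slide pair, so $K(\mathrm{chain})\le C_{\rm sl}(\infty)$. Prop. 3 gives the stated bound. ∎

## Appendix G: Proof of Theorem 2

Prop. 1 and Thm. 1 give $K^{(q)}<K_p^*\le K_\infty$. Equation (8) follows from Thm. 1 and the first row of Prop. 3, whose middle entry is the average of the other two. Letting $\rho\to0$ in the second row shows that the infimum of the ratio is 1.

It remains to prove $K_\infty<5K^{(q)}$. We use Lemma 2 with $m=\infty$, together with
$$-\log(1-H)\le\frac H{1-H},\qquad K^{(q)}\ge H_0\ge\frac{\Omega s^2}{1-u}.$$
These give
$$\frac{C_{\rm hop}(\infty)}{K^{(q)}}\le\frac{(1+\rho)^2N(\delta)}{(1-s^2)(1-H_{\rm hop})},\qquad\frac{C_{\rm sw}(\infty)}{K^{(q)}}\le\frac{N(\gamma)}{(1-\xi)(1-H_{\rm sw})}.\tag{17}$$
Since $\psi(A,B)\le|B|$, we have $H_{\rm hop}\le u\eta$. Since $x\le1$ and $N\le2$, we have $H_{\rm sw}\le u\rho\eta/2$.

*If $s^2\le1/5$*, the denominator of $\delta$ is at least $(1-s)(1-s^2)>2/5$, and its numerator is at most $2\eta/5$. So $\delta\le\eta$. With $\delta\le u$, this gives $N(\delta)\le1+\eta/5$. Also $(1+\rho)^2\le4(1-\eta/2)$. By (17),
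$$\frac{C_{\rm hop}(\infty)}{K^{(q)}}\le\frac4{1-s^2}\cdot\frac{(1-\eta/2)(1+\eta/5)}{1-\eta/5}<\frac4{1-s^2}\le5.$$

*If $1/5<s^2\le1/2$*, then $\gamma^2\le u\omega\le\eta$ and $1-\xi\ge s^2(2-\rho^2)=s^2(1+\eta+\rho\eta)$. By (17),
$$\frac{C_{\rm sw}(\infty)}{K^{(q)}}\le\frac1{s^2}\cdot\frac{1+\eta}{(1+\eta+\rho\eta)(1-\rho\eta/4)}<\frac1{s^2}<5.$$

*If $s^2>1/2$*, then $N(\gamma)\le2$, $1-\xi>1/2$, and $H_{\rm sw}\le1/8$. By (17), $C_{\rm sw}(\infty)/K^{(q)}<32/7<5$. ∎
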